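\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\bm{A}}
\newcommand{\cB}{\bm{B}}

\title{Envy-freeness and maximum Nash welfare for mixed goods\\ with binary linear valuations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of a mixture of divisible and indivisible goods among agents with binary linear valuations, where each good is desired by some agent.
Nishimura and Sumita proved that, if nobody is given a nonempty piece of value zero, then every maximum Nash welfare allocation is envy-free up to any good for mixed goods (EFXM).
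They proved the same for every allocation that minimizes a symmetric strictly convex function of the utilities among the utilitarian optimal allocations.
Their argument rests on a structure theorem from discrete convex analysis.
We give a short, self-contained proof of the full theorem.
It moves one indivisible good, rebalances the divisible goods, and compares the two allocations by one counting inequality.
In the same setting, the proof also yields a polynomial-time algorithm for an EFXM and Pareto optimal allocation.
\end{abstract}

\section{Introduction}

How fairly a set of goods can be allocated depends on whether the goods can be cut.
For agents with additive valuations, divisible goods admit an \emph{envy-free} allocation, in which everyone likes her own bundle best.
Indivisible goods need not admit one.
For them, one asks instead that envy disappear after the deletion of a suitable good (EF1), or of an arbitrary good (EFX), from the envied bundle.

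A single rule serves both settings, namely choosing an allocation of \emph{maximum Nash welfare} (MNW).
Its outcome is envy-free for divisible goods~\cite{SS,Varian} and EF1 for indivisible goods~\cite{Caragiannis}.
The latter guarantee improves to EFX for \emph{binary} valuations, under which each good is worth $0$ or $1$ to each agent~\cite{Amanatidis}.

Bei et al.~\cite{Bei} proposed a fairness notion for \emph{mixed} goods, that is, for instances with goods of both kinds.
Their \emph{envy-freeness for mixed goods} (EFM) forbids envy towards a bundle containing a divisible piece, and imposes EF1 towards the other bundles.
Replacing EF1 by EFX gives the stronger notion EFXM.
An MNW allocation can violate EFM in general~\cite{Bei}.
Nishimura and Sumita~\cite{NS} showed that it does satisfy EFXM, apart from a technicality about pieces of value zero, when the valuations are binary and \emph{linear} (each divisible good is homogeneous).
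Their main theorem~\cite[Theorem~3]{NS} covers all \emph{$\Phi$-fair} allocations, which minimize a symmetric strictly convex function $\Phi$ of the utilities subject to maximizing their sum.

The proof in~\cite{NS}, which is the only earlier one that we know, takes its hard step from Kawase, Nishimura and Sumita~\cite{KNS}: every $\Phi$-fair allocation respects the so-called canonical partition of the agents.
That result comes from a proximity theorem for the Minkowski sum of an integral base polyhedron and an M-convex set, proved through exchange properties and a detailed analysis of an exchange graph.
The passage to MNW allocations then requires a function $\Phi$ tailored to the instance and a lower bound on the positive utilities.

\subsection{Our contribution}
We prove the theorem of Nishimura and Sumita from the definitions, under their assumptions and for every symmetric strictly convex $\Phi$ (Theorem~\ref{thm:main}).
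The proof uses no canonical partition, submodular function, exchange graph or flow.

\paragraph{(i) A counting proof}
Call a utilitarian optimal allocation \emph{balanced} if each divisible good goes only to the poorest of the agents who desire it.
Suppose that, in such an allocation, agent $i$ desires an indivisible good of a richer agent $j$, and an integer $k$ lies strictly between their utilities.
Give that good to $i$ and rebalance the divisible goods.
We show by counting goods that \emph{every utility that changes moves towards $k$ and does not pass it} (Lemma~\ref{lem:key}).
Such a change improves $\Phi$, the Nash welfare and the leximin order alike.
Hence no such $k$ exists at an optimum, and EFXM follows at once.
In particular, MNW allocations need no separate reduction.

\paragraph{(ii) Computation}
The proof describes a local search.
For binary linear valuations, it reaches an EFXM and Pareto optimal allocation in polynomial time (Corollary~\ref{cor:compute}), although finding an MNW allocation is NP-hard~\cite{KNS}.

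\subsection{Related work}
With binary linear valuations and only one kind of goods, the MNW, leximin and $\Phi$-fair allocations coincide~\cite{Benabbou,FM,Fujishige}.
For mixed goods they can differ~\cite{KNS}.
The survey~\cite{survey} gives an overview of fair division with mixed goods.

Several of our ingredients are known.
Balanced assignments, and their relation to convex costs, appear in Hajek's work on load balancing~\cite{Hajek}; the water-filling property of Li et al.~\cite{Li} is the case of one divisible good that everybody desires.
Bernstein, Holm and Rotenberg~\cite[Section~3]{BHR} obtain balanced loads by minimizing a sum of squares.
They prove that no load drops when a client arrives by examining a set of servers defined through both the old and the new loads~\cite[Lemma~21]{BHR}.
The set $X$ in our Lemma~\ref{lem:key} is of this type.
What we add is the use of integrality in such a comparison, which stops the utilities from crossing $k$, and its application to envy.
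Lemmas~\ref{lem:rules} and~\ref{lem:towards} are standard facts about majorization~\cite{MOA}, and we include their proofs.
Finally, the observation that a $\Phi$-fair allocation is balanced and the closing deduction of EFXM correspond to Cases~2 and~1 of the proof in~\cite{NS}.

\section{Preliminaries}\label{sec:preliminaries}
An instance has agents $N=\{1,\dots,n\}$ and a finite set $E=M\cup C$ of goods, where those in $M$ are indivisible and those in $C$ are divisible.
Each $c\in C$ is represented by an interval $I_c$, and these intervals are disjoint.
An \emph{allocation} $\cA=(A_1,\dots,A_n)$ consists of bundles $A_i=M_i\cup C_i$, where the sets $M_i$ partition $M$ and the Borel sets $C_i$ partition $\bigcup_{c\in C}I_c$.
Write $x_{ie}$ for the fraction of good $e$ that lies in $A_i$.
Every nonnegative array $x$ with $\sum_i x_{ie}=1$ for all $e\in E$, and with entries $0$ or $1$ on $M$, arises from an allocation.
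We say that $i$ \emph{holds} $e$ if $x_{ie}>0$.

All valuations in this paper are \emph{binary and linear}.
That is, agent $i$ has a value $u_i(e)\in\{0,1\}$ for the whole of each good $e$, and she values bundles additively and in proportion to the fractions they contain:
\[
u_i(A_j)=\sum_{e\in E}u_i(e)\,x_{je}.
\]
Agent $i$ \emph{desires} $e$ if $u_i(e)=1$, and she \emph{envies} $j$ if $u_i(A_i)<u_i(A_j)$.
As in~\cite{NS}, we assume throughout that each good is desired by some agent.
The \emph{utility vector} of $\cA$ is $z=(u_1(A_1),\dots,u_n(A_n))$.

An allocation is \emph{utilitarian optimal} if it maximizes $\sum_i z_i$.
It is then \emph{Pareto optimal} (PO): no utility can be raised without lowering another.
Utilitarian optimality means exactly that agents hold only goods they desire.
In that case $z_j=\sum_e x_{je}$ is the amount of goods that $j$ receives, so $\sum_j z_j=|E|$ and $u_i(A_j)\le z_j$ for all $i,j$.

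\begin{definition}[\cite{NS}]
An allocation $\cA$ is \emph{envy-free up to any good for mixed goods} (EFXM) if, whenever an agent $i$ envies an agent $j$, we have $C_j=\emptyset$ and $u_i(A_i)\ge u_i(A_j\setminus\{g\})$ for all $g\in M_j$.
\end{definition}

\begin{definition}
Let $\Phi\colon\R^n\to\R$ be strictly convex and symmetric (invariant under permutations of the coordinates).
An allocation is \emph{$\Phi$-fair}~\cite{KNS} if it is utilitarian optimal and minimizes $\Phi(z)$ among the utilitarian optimal allocations.
An \emph{MNW} allocation maximizes first the number of positive utilities and then their product.
A \emph{leximin} allocation lexicographically maximizes the utility vector sorted in nondecreasing order.
\end{definition}

We need only one property that these three criteria share.
A (Pigou--Dalton) \emph{transfer} replaces two entries $z_a<z_b$ of a vector by $z_a+\varepsilon$ and $z_b-\varepsilon$, where $0<\varepsilon<z_b-z_a$.
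A vector is \emph{more equal} than $z$ if it results from $z$ by a nonempty finite sequence of transfers.
We call a utilitarian optimal allocation \emph{transfer-optimal} if no utilitarian optimal allocation has a more equal utility vector.

\begin{lemma}\label{lem:rules}
All $\Phi$-fair, MNW and leximin allocations are transfer-optimal.
\end{lemma}
\begin{proof}
MNW and leximin allocations are utilitarian optimal, because passing an undesired share to an agent who desires it raises one utility and lowers none.
It remains to check that a transfer applied to a vector $z\ge 0$ strictly improves each criterion.
The new vector lies strictly inside the segment from $z$ to the vector with $z_a$ and $z_b$ swapped, so $\Phi$ decreases.
Both new entries exceed $z_a$, so the sorted vector increases lexicographically.
If $z_a=0$, the number of positive entries grows.
Otherwise that number is unchanged, and the product of the two entries grows by $\varepsilon(z_b-z_a-\varepsilon)>0$.
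\end{proof}

We say that $r$ lies \emph{between} $s$ and $t$ if $\min\{s,t\}\le r\le\max\{s,t\}$.

\begin{lemma}\label{lem:towards}
Let $y,z\in\R^n$ be distinct vectors with the same sum, and let $k\in\R$.
If $y_h$ lies between $z_h$ and $k$ for every $h$, then $y$ is more equal than $z$.
\end{lemma}
\begin{proof}
There are $a,b$ with $z_a<y_a$ and $y_b<z_b$, and the hypothesis gives $z_a<y_a\le k\le y_b<z_b$.
Hence moving $\varepsilon=\min\{y_a-z_a,\,z_b-y_b\}$ from $z_b$ to $z_a$ is a transfer.
Afterwards $z$ agrees with $y$ in more entries, and each $y_h$ still lies between $z_h$ and $k$.
Repeat until $z=y$.
\end{proof}

\section{The binary linear valuations}\label{sec:binary}
Adding a single point of a divisible good to a bundle changes no utility, yet it can destroy EFXM.
Nishimura and Sumita exclude this by the condition
\begin{equation}\label{eq:null}
C_i\cap I_c\neq\emptyset\ \Longrightarrow\ u_i(C_i\cap I_c)>0\qquad(i\in N,\ c\in C).
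\end{equation}
The fractions $x$ of a utilitarian optimal allocation can always be realized so that~\eqref{eq:null} holds, by cutting each $I_c$ into one interval per holder.

The following theorem contains~\cite[Theorem~3]{NS} and its consequence for MNW allocations.

\begin{theorem}\label{thm:main}
Suppose that the valuations are binary and linear and that each good is desired by some agent.
Then every transfer-optimal allocation satisfying~\eqref{eq:null} is EFXM.
In particular, an allocation satisfying~\eqref{eq:null} is EFXM if it is MNW, leximin, or $\Phi$-fair for some symmetric strictly convex function $\Phi$.
\end{theorem}

An allocation with utility vector $z$ is \emph{balanced} if it is utilitarian optimal and
\[
z_a\le z_b\quad\text{whenever agent $a$ holds a divisible good that agent $b$ desires.}
\]
If a utilitarian optimal allocation violates this inequality, then passing a small piece of that good from $a$ to $b$ keeps it utilitarian optimal and performs a transfer on $z$.
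This has two consequences.
\begin{enumerate}
\item[(B1)] Every transfer-optimal allocation is balanced.
\item[(B2)] Every assignment of the indivisible goods to agents who desire them extends to a balanced allocation.
Indeed, the fractions $x$ of the utilitarian optimal extensions form a nonempty compact set.
An extension minimizing $\sum_h z_h^2$ is balanced, since a transfer lowers this sum.
\end{enumerate}

The next lemma takes the place of the structure theorem of~\cite{KNS}.
We write $[P]=1$ if the statement $P$ is true and $[P]=0$ otherwise.

\begin{lemma}\label{lem:key}
Let $\cA$ and $\cB$ be balanced allocations with utility vectors $z$ and $y$, respectively.
Suppose that they allocate $M$ in the same way, except that one good $g\in M$ belongs to agent $j$ in $\cA$ and to agent $i$ in $\cB$.
If $z_i<k<z_j$ for an integer $k$, then $y_h$ lies between $z_h$ and $k$ for every $h\in N$, and $y_j<z_j$.
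\end{lemma}
\begin{proof}
For an agent $h$, consider the set
\[
X=\{a\in N\mid z_a\le z_h\text{ and }y_a\ge y_h\},
\]
which contains $h$.
We claim that if a good $e\neq g$ is held in $\cB$ by some $a\in X$, then every holder $b$ of $e$ in $\cA$ belongs to $X$.
If $e$ is indivisible, then $b=a$.
If $e$ is divisible, then both $a$ and $b$ desire it, so $z_b\le z_a$ because $\cA$ is balanced, and $y_b\ge y_a$ because $\cB$ is balanced.
This proves the claim.

Let $p$ be the number of goods other than $g$ that have a holder in $X$ under $\cB$.
The agents of $X$ together receive at most $p+[i\in X]$ in $\cB$ and, by the claim, at least $p+[j\in X]$ in $\cA$.
By the definition of $X$, it follows that
\begin{equation}\label{eq:count}
|X|\,y_h-[i\in X]\ \le\ p\ \le\ |X|\,z_h-[j\in X].
\end{equation}
So far we have not used $k$, and the roles of $(\cA,j)$ and $(\cB,i)$ can be interchanged.
Thus, for $X'=\{a\in N\mid y_a\le y_h\text{ and }z_a\ge z_h\}$, there is an integer $p'$ such that
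\begin{equation}\label{eq:mirror}
|X'|\,z_h-[j\in X']\ \le\ p'\ \le\ |X'|\,y_h-[i\in X'].
\end{equation}

For $h=i$, inequality~\eqref{eq:count} gives $p<|X|k$.
Both sides are integers, so $|X|y_i\le p+1\le|X|k$.
For $h=j$, inequality~\eqref{eq:mirror} gives $p'>|X'|k-1$, and so $|X'|y_j\ge p'\ge|X'|k$.
Hence
\[
y_i\le k\le y_j.
\]

Now let $h$ be arbitrary.
If $y_h>k$, then $i\notin X$, and~\eqref{eq:count} gives $y_h\le z_h$, strictly when $h=j$.
If $y_h<k$, then $j\notin X'$, and~\eqref{eq:mirror} gives $y_h\ge z_h$.
If $y_h=k$, there is nothing to prove, since $k<z_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:rules}, it suffices to prove the first assertion.
Let $\cA$ be a transfer-optimal allocation satisfying~\eqref{eq:null}, with utility vector $z$.
It is balanced by (B1).
Suppose that $i$ envies $j$.
Then $z_i<u_i(A_j)\le z_j$, so $i$ desires no divisible good held by $j$.
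Therefore
\begin{equation}\label{eq:envy}
z_i<u_i(M_j)\le|M_j|\le z_j,
\end{equation}
and $i$ desires some $g\in M_j$.

Move $g$ to $i$, and extend the resulting assignment of $M$ to a balanced allocation $\cB$ by (B2).
If some integer $k$ satisfied $z_i<k<z_j$, then the utility vector of $\cB$ would be more equal than $z$ by Lemmas~\ref{lem:key} and~\ref{lem:towards}, as both vectors sum to $|E|$.
So there is no such integer, and~\eqref{eq:envy} forces
\[
z_j=|M_j|\qquad\text{and}\qquad z_i\ge|M_j|-1.
\]
The equality says that $u_j(C_j)=0$, whence $C_j=\emptyset$ by~\eqref{eq:null}.
The inequality then gives $u_i(A_j\setminus\{g'\})\le|M_j|-1\le z_i$ for all $g'\in M_j$.
Thus $\cA$ is EFXM.
\end{proof}

Condition~\eqref{eq:null} served only to pass from $u_j(C_j)=0$ to $C_j=\emptyset$.
Without it, the theorem holds with ``$C_j$ has length zero'' in place of ``$C_j=\emptyset$'' in the definition of EFXM.

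\subsection{Computation of EFXM and PO allocations}
For binary linear valuations, Nishimura and Sumita~\cite{NS} show that an EFXM and PO allocation exists.
They also note that an EFXM allocation can be computed in polynomial time with the algorithm of Bei et al.~\cite{Bei}.
The proof above gives both properties in polynomial time.
Here, and only here, we use an outside result: a convex quadratic function with rational coefficients can be minimized exactly, in polynomial time, over a polytope given by rational linear inequalities~\cite{KTK}.

\begin{corollary}\label{cor:compute}
If the valuations are binary and linear and each good is desired by some agent, then an EFXM and PO allocation exists and can be found in polynomial time.
\end{corollary}
\begin{proof}
The extension in (B2) solves a convex quadratic program, so it can be computed in polynomial time.
Start with any such extension.
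As long as some agent $i$ desires a good $g\in M_j$ and $z_i<k<z_j$ for an integer $k$, move $g$ to $i$ and apply (B2) again.
Realize the final fractions so that~\eqref{eq:null} holds.
The result is balanced, and hence PO.
If $i$ envies $j$ in it, then~\eqref{eq:envy} holds, and the stopping rule leaves no integer strictly between $z_i$ and $z_j$.
So the result is EFXM, as in the proof of Theorem~\ref{thm:main}.

We now bound the number of rounds.
In a balanced allocation, all holders of a good have the same utility.
The agents with a given utility therefore share a whole number of goods, and each utility is a fraction with denominator at most $n$.
If a round changes $z$ to $y$, then Lemma~\ref{lem:key} and the equality $\sum_h z_h=\sum_h y_h$ give
\[
\sum_h z_h^2-\sum_h y_h^2=\sum_h\bigl((z_h-k)^2-(y_h-k)^2\bigr)\ge(z_j-y_j)^2\ge n^{-4}.
\]
Since $0\le\sum_h z_h^2\le|E|^2$, there are at most $n^4|E|^2$ rounds.
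\end{proof}

\section{Discussion}
Two examples explain the shape of the proof.
The first shows why we rebalance among all agents, and not just between the envious agent and the envied one.

\begin{example}[An exchange within the pair may not help]
There are six agents.
Agents $1,2,3$ desire two divisible goods and share them equally.
Agents $4,5,6$ desire a third divisible good and share it equally, and each of them also desires and holds one indivisible good.
The only further desire is that of agent $1$ for the indivisible good $g$ of agent $4$.
This allocation is balanced, with utilities $(\frac23,\frac23,\frac23,\frac43,\frac43,\frac43)$.
It is not EFXM, because agent $1$ envies agent $4$, who holds a divisible piece.
The only good that both of them desire is $g$, and moving it spreads their utilities to $\frac53$ and $\frac13$.
After rebalancing, however, all six utilities equal $k=1$.
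\end{example}

The second shows that the integrality used in Lemma~\ref{lem:key} cannot be dropped.

\begin{example}[Divisible goods of value one half]
Two agents value one indivisible good at $1$.
For $i=1,2$, a divisible good $c_i$ is worth $\frac12$ to agent $i$ and nothing to the other agent.
Every PO allocation gives $c_i$ to agent $i$, up to a null set.
The agent without the indivisible good then envies a bundle that contains a divisible piece.
Hence no PO allocation is EFXM.
\end{example}

The structure theorem of~\cite{KNS} says more than Lemma~\ref{lem:key}, and we have not reproved it.
Our proof shows that the EFXM guarantee does not depend on it.
It would be interesting to know whether the same counting argument also shortens the proof of their proximity theorem for general base polyhedra.

\begin{thebibliography}{99}

\bibitem{Amanatidis}
G.~Amanatidis, G.~Birmpas, A.~Filos-Ratsikas, A.~Hollender, and A.~A. Voudouris.
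Maximum Nash welfare and other stories about EFX.
\emph{Theoretical Computer Science}, 863:69--85, 2021.

\bibitem{Bei}
X.~Bei, Z.~Li, J.~Liu, S.~Liu, and X.~Lu.
Fair division of mixed divisible and indivisible goods.
\emph{Artificial Intelligence}, 293:103436, 2021.

\bibitem{Benabbou}
N.~Benabbou, M.~Chakraborty, A.~Igarashi, and Y.~Zick.
Finding fair and efficient allocations for matroid rank valuations.
\emph{ACM Transactions on Economics and Computation}, 9(4), 2021.

\bibitem{BHR}
A.~Bernstein, J.~Holm, and E.~Rotenberg.
Online bipartite matching with amortized $O(\log^2 n)$ replacements.
\emph{Journal of the ACM}, 66(5), 2019.
Numbering as in arXiv:1707.06063.

\bibitem{Caragiannis}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem{FM}
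A.~Frank and K.~Murota.
Decreasing minimization on M-convex sets: background and structures.
\emph{Mathematical Programming}, 195:977--1025, 2022.

\bibitem{Fujishige}
S.~Fujishige.
Lexicographically optimal base of a polymatroid with respect to a weight vector.
\emph{Mathematics of Operations Research}, 5(2):186--196, 1980.

\bibitem{Hajek}
B.~Hajek.
Performance of global load balancing by local adjustment.
\emph{IEEE Transactions on Information Theory}, 36(6):1398--1414, 1990.

\bibitem{KNS}
Y.~Kawase, K.~Nishimura, and H.~Sumita.
Fair allocation with binary valuations for mixed divisible and indivisible goods.
arXiv:2306.05986, 2023.
See also: Minimizing symmetric convex functions over hybrid of continuous and discrete convex sets.
In \emph{Proceedings of ICALP}, LIPIcs 297, article 96, 2024.

\bibitem{KTK}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan.
The polynomial solvability of convex quadratic programming.
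\emph{USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.

\bibitem{Li}
Z.~Li, S.~Liu, X.~Lu, and B.~Tao.
Truthful fair mechanisms for allocating mixed divisible and indivisible goods.
In \emph{Proceedings of IJCAI}, 2023. arXiv:2305.09206.

\bibitem{survey}
S.~Liu, X.~Lu, M.~Suzuki, and T.~Walsh.
Mixed fair division: a survey.
\emph{Journal of Artificial Intelligence Research}, 80:1373--1406, 2024.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}.
Springer, second edition, 2011.

\bibitem{NS}
K.~Nishimura and H.~Sumita.
Envy-freeness and maximum Nash welfare for mixed divisible and indivisible goods.
arXiv:2302.13342, first posted in 2023. Numbering as in the revised version.

\bibitem{SS}
E.~Segal-Halevi and B.~R. Sziklai.
Monotonicity and competitive equilibrium in cake-cutting.
\emph{Economic Theory}, 68(2):363--401, 2019.

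\bibitem{Varian}
H.~R. Varian.
Equity, envy, and efficiency.
\emph{Journal of Economic Theory}, 9(1):63--91, 1974.

\end{thebibliography}

\end{document}
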